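# The Cost of Refining a Matrix Product Computed by the Ozaki-II Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ozaki-II scheme obtains $s$ bits of a matrix product from a modulus of about $2s$ bits, which is split among several low-precision matrix multiplications. If $s$ turns out to be too small, the scaling must change, and all residues change with it. We ask what it costs to gain $\delta$ more bits. We give an algorithm, with a deterministic error bound, that reuses the exact integer product of the first run. It needs a modulus of $2\delta+\min(s,\delta)+\log_2k+3$ bits, where $k$ is the inner dimension. For $\delta\le s$ this is three bits of modulus per bit gained, against four for computing the two correction terms separately. We prove that the leading term is asymptotically optimal among deterministic schemes that encode the entries by fixed functions. We also study repeated refinement in which no stage reads more input bits than it delivers. If the steps are not too short and enough moduli exist, the optimal number of $w$-bit multiplications is $\Theta(s(1+\mathcal H)/w)$, where $s$ is the final precision and $\mathcal H$ is the entropy of the step lengths. Throughout, accuracy is fixed-point accuracy after scaling, and reconstruction is exact.

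**Keywords:** matrix multiplication, emulation, error analysis, lower bound, successive refinement

## 1. Introduction

### 1.1. Introduction

The Ozaki-II scheme [1] scales and truncates two matrices to integer matrices and multiplies these by the Chinese Remainder Theorem (CRT). Uchino, Ozaki and Imamura [2] bounded its error in terms of the product of the moduli, with a view to choosing their number automatically. Such a choice can prove inadequate afterwards, for example when the computed product reveals cancellation. How much of the finished computation can then be saved?

There are two obvious ways to go from $s$ to $s+\delta$ bits. Starting again takes a modulus of about $2(s+\delta)$ bits. Computing the two first-order correction terms takes about $4\delta$ bits in total when $\delta\le s$. Ideally one would pay only $2\delta$, the difference between two independent runs. We show that the right quantity is

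$$\Lambda:=2\delta+\min(s,\delta).$$

An algorithm attains $\Lambda$ up to $\log_2k+3$ bits (Theorems 1 and 2). Asymptotically, no scheme with fixed entrywise encodings does better, whether or not it uses the CRT (Theorem 2). When $\delta$ is at least a fixed fraction of $s$, redesigning the first run at the same cost does not help either (Theorem 3). Theorem 4 determines the cost of many successive refinements up to a constant factor, for schemes that do not read ahead.

### 1.2. Notation

Let $A\in\mathbb R^{m\times k}$ and $B\in\mathbb R^{k\times n}$ with $k\ge2$. The symbol $E$ denotes an all-ones matrix. Inequalities and scalar functions act entrywise. We write

$$\operatorname{mod}(x,p):=x-p\operatorname{round}(x/p),\qquad [x]_s:=2^{-s}\operatorname{trunc}(2^sx),\qquad x_+:=\max(x,0)$$

for real $x$. Shannon entropy in bits is denoted by $H$. Precisions and word lengths are integers.

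Matrices are *normalized* if their entries lie in $(-1,1)$. For normalized inputs, an approximation $C$ has *precision* $q$ if

$$|AB-C|\le4k2^{-q}E.$$

For $w\ge2$, a *$w$-bit product* is an exactly computed matrix $f(A)g(B)$, where the *encoders* $f,g:(-1,1)\to\mathbb R$ take at most $2^w$ values each. Encoders may depend on the dimensions and precisions, but are otherwise fixed in advance. Some data *give precision $q$* if a function of these data has precision $q$ for all normalized $A,B$. We count $w$-bit products and regard all other work as free.

Let $z_w$ be $w-1$ times the number of primes in $(2^{w-1},2^w]$. For $0<z\le z_w$, any $\lceil z/(w-1)\rceil$ of these primes have a product above $2^z$. By the prime number theorem, $z_w=\Theta(2^w)$.

## 2. Related Work

### 2.1. CRT-Based Emulation

Given $\mu\in\mathbb Z^m$ and $\nu\in\mathbb Z^n$, the Ozaki-II scheme forms

$$\tilde A:=\operatorname{diag}(2^\mu)A,\quad \tilde B:=B\operatorname{diag}(2^\nu),\quad A':=\operatorname{trunc}(\tilde A),\quad B':=\operatorname{trunc}(\tilde B).$$

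It computes $A'B'$ with one low-precision product per modulus and then undoes the scaling. For normalized inputs and $\mu_i=\nu_j=s$, pairwise coprime moduli with product above $2k2^{2s}$ suffice, and the error is at most $2k2^{-s}E$.

Brower, Caday and Gunnels [3] and Carson and Ma [4] give rules for choosing the precision and the moduli before the modular products are formed. Mazumder, Calotoiu and Hoefler [5] minimize the number of products over a family of CRT schemes and give lower bounds for a single product. We know of no earlier result on the cost of refining a finished run.

### 2.2. Approximate and Online Multiplication

Our first algorithm combines two known ideas. One is to extract first-order terms from a perturbed product, as in border-rank algorithms [6]. The other is to omit digits of a product that are already known, as in the wrap-around trick [7]. For $\delta\ge s$ the algorithm reduces to the second idea. Our second algorithm adapts the dyadic tiling of online multiplication [8, 9] to steps of unequal length.

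The lower bounds start by dividing the products between the two operands, as in classical bounds for bilinear rank [10]. The entropy estimates extend an argument from priority encoding transmission and multilevel diversity coding [11, 12]. There, less significant data need more packets. Here two such sequences of requirements must be met together, which is what Lemma 3 handles. The window argument for Theorem 4 is related to the lower bound for harmonic broadcasting [13].

Clifford and Jalsenius [14] proved an $\Omega(n\log n)$ bound for online multiplication that counts memory accesses, whereas Theorem 4 counts only products. The precision cost of small perturbations in a particular coded multiplication scheme is studied in [15].

## 3. Refinement Algorithms

### 3.1. One Refinement

Suppose that $A'B'$ is known exactly. It can be recovered in multiword arithmetic from the residues of the first run. With $F:=\tilde A-A'$ and $G:=\tilde B-B'$, the missing part of $\tilde A\tilde B$ is $A'G+FB'+FG$.

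For $\delta\le s$, we shorten $A'$ to $2\delta$ bits and add the leading $\delta$ bits of $F$ to its lower half. We treat $B'$ likewise. The product of the two new matrices has $4\delta$ bits. Its leading $\delta$ bits are known from $A'B'$, so a modulus of $3\delta$ bits recovers it. The next $\delta$ bits of its difference from the rescaled $A'B'$ give both correction terms at once.

**Algorithm 1.** Let $0<\lambda\le\kappa$. Let $p_1,\dots,p_M$ be pairwise coprime with product $\mathcal P$. They may coincide with moduli of the first run.

1. $U:=\operatorname{round}(\lambda A'+\kappa F)$ and $V:=\operatorname{round}(\lambda B'+\kappa G)$.
2. Compute $\operatorname{mod}(U,p_\ell)\operatorname{mod}(V,p_\ell)$ for $1\le\ell\le M$.
3. By the CRT, find an integer matrix $Y\equiv UV\pmod{\mathcal P}$.
4. $X:=\operatorname{mod}(Y-\lambda^2A'B',\mathcal P)$.
5. $C:=\operatorname{diag}(2^{-\mu})\big(A'B'+X/(\lambda\kappa)\big)\operatorname{diag}(2^{-\nu})$.

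### 3.2. Repeated Refinement

A *schedule* is a sequence $0=s_0<s_1<\dots<s_r=s$. Its steps are $\delta_t:=s_t-s_{t-1}$, and its entropy is

$$\mathcal H:=\sum_{t=1}^r\frac{\delta_t}{s}\log_2\frac{s}{\delta_t}.$$

A *causal scheme* has $r$ stages. The encoders of stage $t$ depend only on $[x]_{s_t}$, and the products of stages $1,\dots,t$ give precision $s_t$. Restarting Ozaki-II at each stage is causal.

Put $b_0:=w+\lceil\log_2k\rceil$, and call $b_0,2b_0,4b_0,\dots$ the *scales*. Let $I_{b_0}:=(0,4b_0]$, and let $I_b:=(2b,4b]$ for every other scale $b$. For an interval $I=(\alpha,\beta]$ of bit positions, put $A_I:=[A]_\beta-[A]_\alpha$. Finally, let

$$\Pi(I,J):=A_IB_J+A_JB_I.$$

**Algorithm 2.** Let $A,B$ be normalized and let all $\delta_t\ge b_0$. Each matrix product below is computed exactly by the CRT. At stage $t$:

1. Let $\beta_t$ be the largest scale that has a multiple in $(s_{t-1},s_t]$.
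2. If $s_t\le8\beta_t$, call the stage *full*. Set $C:=[A]_{s_t}[B]_{s_t}$, and set $e_b:=s_t$ for all scales $b$.
3. Otherwise, for each scale $b\le\beta_t$, add $\Pi(I_b,(e_b,s_{t-1}])$ to $C$ and set $e_b:=s_t$. Then add $\Pi((0,4\beta_t],(s_{t-1},s_t])$ to $C$.
4. Output $C$.

## 4. Theoretical Results

The first theorem allows arbitrary scaling vectors, including those of [2]. Its bound needs only row and column sums.

**Theorem 1.** Let $\theta:=1+1/(2\kappa)$ and $\Omega:=|A'|E+E|B'|\in\mathbb R^{m\times n}$. If

$$2\big(\lambda\kappa\theta\,\Omega+k\kappa^2\theta^2E\big)<\mathcal PE,\tag{1}$$

then Algorithm 1, carried out exactly, satisfies

$$|AB-C|\le\operatorname{diag}(2^{-\mu})\left(\frac{\Omega}{2\kappa}+k\Big(\frac{\kappa\theta^2}{\lambda}-1\Big)E\right)\operatorname{diag}(2^{-\nu}).\tag{2}$$

For $s,\delta\ge1$, let $R(s,\delta)$ be the least number of $w$-bit products that, together with $[A]_s$ and $[B]_s$, give precision $s+\delta$.

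**Theorem 2.** Let $\Lambda:=2\delta+\min(s,\delta)$.

(a) If $\Lambda+\log_2k+3\le z_w$, then

$$R(s,\delta)\le\left\lceil\frac{\Lambda+\log_2k+3}{w-1}\right\rceil .$$

Algorithm 1 achieves this, and its reconstruction uses only the product $[A]_s[B]_s$ from the first run.

(b) For all parameters,

$$R(s,\delta)\ge\frac\Lambda w-5\Big(\frac\Lambda w\Big)^{3/4}.$$

Hence $R(s,\delta)\sim\Lambda/w$ if $w\to\infty$, $\Lambda/w\to\infty$, $\log k=o(\Lambda)$, and the condition in (a) holds.

The next theorem allows any first run that is about as cheap as Ozaki-II. Its encoders may read all bits of the input.

**Theorem 3.** Consider a sequence of parameters with $s/w\to\infty$ and $\delta/s$ bounded below by a positive constant. Suppose that $N\le(2+o(1))s/w$ products of $w$ bits give precision $s$. If these and $M$ further $w$-bit products give precision $s+\delta$, then $M\ge(1-o(1))\Lambda/w$.

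**Theorem 4.** Fix a schedule with final precision $s$ and entropy $\mathcal H$.

(a) If all $\delta_t\ge b_0$ and $2s+b_0\le z_w$, then Algorithm 2 is a causal scheme with at most $38s(\mathcal H+4)/(w-1)$ products of $w$ bits.

(b) If all $\delta_t\ge8$, then every causal scheme uses at least $s(\mathcal H+4)/(39w)$ products of $w$ bits.

In particular, under the assumptions of both parts, $r\ge2$ equal steps cost $\Theta((s/w)\log r)$ products.

The lower bounds rest on four lemmas. In them, $\phi$ and $\phi'$ are arbitrary functions on $(-1,1)$ that represent side information. They are constant when there is none.

**Lemma 1 (Exchange of entries).** Suppose that the products $f_\ell(A)g_\ell(B)$, $1\le\ell\le M$, together with $\phi(A)$ and $\phi'(B)$, give precision $q$. Let $x,x',y,y'\in[0,1)$ satisfy the following conditions:

- for each $\ell$, either $f_\ell(x)=f_\ell(x')$ or $g_\ell(y)=g_\ell(y')$;
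- either $\phi(x)=\phi(x')$ or $\phi'(y)=\phi'(y')$.

Then $|x-x'||y-y'|\le24\cdot2^{-q}$.

Let $Z$ be uniform on the grid $\mathcal G:=2^{-Q}\{0,\dots,2^Q-1\}$, and put $Z_\tau:=[Z]_\tau$ for $0\le\tau\le Q$. For $S\subseteq\{1,\dots,M\}$, write $f_S:=(f_\ell)_{\ell\in S}$. Inside an entropy, functions are evaluated at $Z$.

We say that $f_S$ *fixes $\tau$ bits given $\phi$* if any $x,x'\in\mathcal G$ with $f_S(x)=f_S(x')$ and $\phi(x)=\phi(x')$ satisfy $|x-x'|\le2^{-\tau}$. We omit "given $\phi$" when $\phi$ is constant. Let $S_p$ contain each index independently with probability $p$, and define

$$\psi_\tau(p):=\mathbb E\,H(f_{S_p}\mid Z_\tau).$$

**Lemma 2 (Information carried by a random subset).** The function $\psi_\tau(p)$ is concave in $p$ and nonincreasing in $\tau$, and $0\le\psi_\tau(p)\le Mwp$. Let $\sigma\le\tau$ and $H(\phi\mid Z_\sigma)\le\varepsilon$.

(a) If $f_S$ fixes $\tau$ bits given $\phi$, then $H(Z_\tau\mid f_S,Z_\sigma)\le1+\varepsilon$.

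(b) If $f_{S_p}$ does so with probability at least $1/2$, then

$$\psi_\sigma(p)-\psi_\tau(p)\ge\tau-\sigma-\big(1+\varepsilon+w\sqrt M/2\big).$$

**Lemma 3 (Filling).** Let $\chi_0\ge\dots\ge\chi_J\ge0$ be concave functions on $[0,1]$ with $\chi_0(p)\le Wp$. Let $c>0$ and $t_j\in(0,1]$. Assume that $\chi_{j-1}\ge\chi_j+c$ on $[t_j,1]$ for $1\le j\le J$.

Then there are step functions $T_0\ge\dots\ge T_J=0$ on $[0,W)$ with the following properties. First, $T_{j-1}=t_j$ wherever $T_{j-1}\ne T_j$. Second, whenever $t_{i+1}\le\dots\le t_{i'}$, every function $h$ satisfies

$$c\sum_{j=i+1}^{i'}h(t_j)=\int_0^W(T_i-T_{i'})\,h(T_i).\tag{3}$$

**Lemma 4 (Refinement with side information).** Let $Q=s+\delta$, and suppose that $H(\phi\mid Z_s)$ and $H(\phi'\mid Z_s)$ are at most $\varepsilon$. Suppose that $M$ products of $w$ bits, together with $\phi(A)$ and $\phi'(B)$, give precision $s+\delta$. Put $\eta:=1+\varepsilon+w\sqrt M/2$. Then every integer $b>\eta$ satisfies

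$$Mw\ge(1-\eta/b)(\Lambda-15-9b).$$

## 5. Proofs

### 5.1. Properties

We use three standard facts.

- **(P1)** The set function $S\mapsto H(f_S\mid Z_\tau)$ is monotone, subadditive and submodular, and each encoder has entropy at most $w$.
- **(P2)** Suppose that a function of $M$ independent bits changes by at most $w$ when one bit changes. By the Efron–Stein inequality, its variance is at most $Mw^2/4$ [16].
- **(P3)** The mean of a random variable differs from any median by at most one standard deviation.

### 5.2. Proof of Lemma 1

Put $h:=\lfloor k/2\rfloor$. Let every row of $A$ consist of $h$ copies of $(x,x')$, and every column of $B$ of $h$ copies of $(y,y')$. Append a zero if $k$ is odd.

If $\phi(x)=\phi(x')$, exchange $x$ and $x'$. Otherwise exchange $y$ and $y'$. In both cases the side information is unchanged. Each entry of the $\ell$th product changes by

$$-h\big(f_\ell(x)-f_\ell(x')\big)\big(g_\ell(y)-g_\ell(y')\big)=0.$$

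The two inputs therefore receive the same approximation. Their exact products differ by $h(x-x')(y-y')E$, so $h|x-x'||y-y'|\le8k2^{-q}$. The claim follows from $k\le3h$. ∎

### 5.3. Proof of Lemma 2

The second derivative of $\psi_\tau$ is a sum of expected mixed second differences of $S\mapsto H(f_S\mid Z_\tau)$. These are nonpositive by (P1). The bound $Mwp$ also follows from (P1). Since $Z_\sigma$ is a function of $Z_\tau$, the chain rule gives

$$H(f_S\mid Z_\sigma)-H(f_S\mid Z_\tau)=\tau-\sigma-H(Z_\tau\mid f_S,Z_\sigma)\ge0.\tag{4}$$

This proves monotonicity in $\tau$.

On a set of diameter at most $2^{-\tau}$, the truncation $[\cdot]_\tau$ takes at most two values. Under the hypothesis of (a), therefore,

$$H(Z_\tau\mid f_S,Z_\sigma)\le H(\phi\mid Z_\sigma)+H(Z_\tau\mid f_S,\phi)\le\varepsilon+1.$$

Under the hypothesis of (b), the random variable $H(Z_\tau\mid f_{S_p},Z_\sigma)$ has a median at most $1+\varepsilon$. Adding one index changes it by at most $w$. By (P2) and (P3), its mean is at most $1+\varepsilon+w\sqrt M/2$. Taking expectations in (4) proves (b). ∎

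### 5.4. Proof of Lemma 3

We construct nonincreasing, right-continuous step functions on $[0,\infty)$ with bounded support. We start from $T_J=0$ and maintain

$$\chi_j(p)\ge\Phi_j(p):=\int_0^\infty\min(p,T_j(x))\,dx\qquad(0\le p\le1).\tag{5}$$

Given $T_j$, choose $x^*$ with $\int_0^{x^*}(t_j-T_j)_+=c$. Define $T_{j-1}:=\max(t_j,T_j)$ on $[0,x^*)$, and $T_{j-1}:=T_j$ elsewhere. Put $t^*:=T_j(x^*)$, which is less than $t_j$.

On $[0,t^*]$ we have $\Phi_{j-1}=\Phi_j$, because only values at least $t^*$ were raised. On $[t_j,1]$ we have $\Phi_{j-1}=\Phi_j+c$. Thus (5) holds for $j-1$ on both intervals. The function $T_{j-1}$ takes no value in $(t^*,t_j)$, so $\Phi_{j-1}$ is affine on $[t^*,t_j]$. Concavity of $\chi_{j-1}$ extends (5) to this interval.

For small $p>0$, $\Phi_0(p)$ equals $p$ times the length of the support of $T_0$. Since $\Phi_0(p)\le Wp$, this support lies in $[0,W)$.

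Now assume $t_{i+1}\le\dots\le t_{i'}$. The construction visits these thresholds in nonincreasing order, so it raises the value at each point at most once. Where step $j$ raises it, we have $T_i=t_j$ and $T_i-T_{i'}=T_{j-1}-T_j$. Since $\int(T_{j-1}-T_j)=c$, summing over $j$ gives (3). ∎

### 5.5. Proof of Lemma 4

Put

$$W:=Mw,\quad c:=b-\eta,\quad L:=\lfloor(\delta-5)/b\rfloor-2,\quad K:=\min(L,\lfloor s/b\rfloor).$$

If $L<1$, then $\Lambda\le3\delta<15+9b$ and there is nothing to prove. Otherwise $(2L+K)b\ge\Lambda-15-9b$, so it suffices to show that

$$W\ge c(2L+K).\tag{6}$$

*Levels and thresholds.* For $1\le i\le L$, define

$$\gamma_i:=s+ib,\qquad \alpha_i:=\begin{cases}ib&(i\le K),\\ \gamma_{i-K}&(i>K).\end{cases}$$

We have $\alpha_i+\gamma_{L+1-i}\le s+(L+2)b\le s+\delta-5$. For $i>K$ this uses $s<(K+1)b$. By Lemma 1, for every $S$,

$$f_S\text{ fixes }\alpha_i\text{ bits, or }g_{S^c}\text{ fixes }\gamma_{L+1-i}\text{ bits given }\phi'.\tag{7}$$

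The same holds with $(f,\phi)$ and $(g,\phi')$ exchanged. By Lemma 2(a) and $b>1+\varepsilon$, the empty set meets none of these requirements. By (7), the full set meets all of them.

We can therefore define the following numbers in $(0,1)$:

- $u_i$ is the least $p$ for which $f_{S_p}$ fixes $\alpha_i$ bits with probability at least $1/2$;
- $v_i$ is the least $p$ for which $f_{S_p}$ fixes $\gamma_i$ bits given $\phi$ with probability at least $1/2$.

Define $u_i'$ and $v_i'$ likewise for $g$ and $\phi'$. These probabilities are nondecreasing in $p$, and all four sequences are nondecreasing in $i$. The complement of $S_p$ is distributed as $S_{1-p}$. Applying (7) for $p<u_i$, and its counterpart for $p<u_i'$, gives

$$u_i+v'_{L+1-i}\le1,\qquad u'_i+v_{L+1-i}\le1.\tag{8}$$

*A weighted sum.* Let $\omega_i:=2$ for $i\le K$ and $\omega_i:=1$ otherwise. Put

$$\Gamma:=\sum_{i=1}^L\omega_i(u_i+v_{L+1-i}),$$

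and define $\Gamma'$ with the primed thresholds. By (8), $\Gamma+\Gamma'\le2(L+K)$. By symmetry we may assume that $\Gamma\le L+K$.

Set $u_0:=0$. The definitions imply $u_{K+i}\ge\max(u_K,v_i)$ for $1\le i\le L-K$. Moreover, $(u_K-v_i)_+$ is nonincreasing in $i$. Hence

$$\begin{aligned}\Gamma&\ge2\sum_{i\le K}u_i+2\sum_{i\le L}v_i+\sum_{i\le L-K}(u_K-v_i)_+\\&\ge2\sum_{i\le K}u_i+2\sum_{i\le L}v_i+\Big(1-\frac KL\Big)\sum_{i\le L}(u_K-v_i)_+.\end{aligned}\tag{9}$$

*Filling.* Apply Lemma 3 to the functions

$$\psi_0,\ \psi_b,\ \dots,\ \psi_{Kb},\ \psi_{\gamma_1},\ \dots,\ \psi_{\gamma_L}$$

with the thresholds $u_1,\dots,u_K,v_1,\dots,v_L$. Its hypotheses follow from Lemma 2. At the junction we use $\psi_{Kb}\ge\psi_s$.

Put $T:=T_K$ and $D:=T_0-T_K$. Wherever $D>0$ we have $T+D\le u_K$, so $D\le(u_K-T)_+$. Applying (3) to each of the two nondecreasing runs of thresholds gives

$$\int T=cL,\qquad\int D=cK,\qquad c\sum_{i\le L}v_i=\int T^2,\qquad c\sum_{i\le K}u_i=\int D(T+D),$$

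$$c\sum_{i\le L}(u_K-v_i)_+=\int T(u_K-T)_+\ge\int TD.$$

Substitute these relations into (9). The quadratic form that results is convex, because $2\le3-K/L\le3$. Jensen's inequality on $[0,W)$ yields

$$c(L+K)\ge c\Gamma\ge\int\Big(2T^2+2D^2+\Big(3-\frac KL\Big)TD\Big)\ge\frac{c^2}{W}(2L+K)(L+K).$$

This proves (6). ∎

### 5.6. Proof of Theorem 1

Write $U=\lambda A'+\kappa\hat F$ and $V=\lambda B'+\kappa\hat G$. The entries of $|\hat F-F|$ and $|\hat G-G|$ are at most $\theta-1=1/(2\kappa)$. Those of $|\hat F|$ and $|\hat G|$ are therefore at most $\theta$. We have

$$UV-\lambda^2A'B'=\lambda\kappa(A'\hat G+\hat FB')+\kappa^2\hat F\hat G.$$

By (1), every entry of this matrix is less than $\mathcal P/2$ in magnitude. It differs from $Y-\lambda^2A'B'$ by integer multiples of $\mathcal P$, so it equals $X$. Consequently,

$$A'B'+\frac X{\lambda\kappa}-\tilde A\tilde B=A'(\hat G-G)+(\hat F-F)B'+\Big(\frac\kappa\lambda-1\Big)\hat F\hat G+(\hat F\hat G-FG).$$

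The first two terms together are bounded by $\Omega/(2\kappa)$. The third is bounded by $k(\kappa/\lambda-1)\theta^2E$, and the fourth by $k(\theta^2-1)E$. Adding these bounds and undoing the scaling gives (2). ∎

### 5.7. Proof of Theorem 2

(a) Take

$$\mu_i=\nu_j=s,\qquad\kappa=2^\delta,\qquad\lambda=2^{\delta+\min(s,\delta)-s}.\tag{10}$$

Then $\theta\le5/4$, $\Omega\le2k2^sE$ and $\lambda\kappa2^s=2^\Lambda$. The left side of (1) is at most

$$2k\big(2\theta2^\Lambda+\theta^22^{2\delta}\big)E<8k2^\Lambda E.\tag{11}$$

Thus the stated number of primes from $(2^{w-1},2^w]$ suffices.

If $\delta\le s$, then $\kappa\theta^2/\lambda-1\le2\cdot2^{s-\delta}$. If $\delta>s$, then $\kappa\theta^2/\lambda-1=\theta^2-1\le2^{s-\delta}$. In both cases (2) is at most $3k2^{-s-\delta}E$. Each product in step 2 of Algorithm 1 is a $w$-bit product.

(b) Put $\xi:=\Lambda/w$ and $M:=R(s,\delta)$. We may assume that $\xi>625$ and $M\le\xi$, since the claim is otherwise trivial. Apply Lemma 4 with $\phi=\phi'=[\cdot]_s$, $\varepsilon=0$ and $b:=\lceil w\xi^{3/4}/4\rceil$. Then $\eta\le1+w\sqrt\xi/2<b$, and

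$$Mw\ge\Lambda-15-9b-\frac{\Lambda\eta}{b}\ge\Lambda-\frac{17}4w\xi^{3/4}-24-4\xi^{1/4}\ge\Lambda-5w\xi^{3/4}.\qquad∎$$

### 5.8. Proof of Theorem 3

Let $Q=s+\delta$. Let $\phi$ and $\phi'$ be the tuples of left and right encoders of the first $N$ products. We first show that they carry only $o(s)$ bits of information beyond $Z_s$.

Put

$$b:=\lceil w(s/w)^{3/4}\rceil,\qquad L:=\lfloor(s-5)/b\rfloor-1,\qquad c:=b-1-w\sqrt N/2.$$

Then $cL=(1-o(1))s$. For the first $N$ products, define thresholds $u_i,u_i'$ for fixing $ib$ bits, $1\le i\le L$, as in Section 5.5. Since $(L+1)b\le s-5$, Lemma 1 gives $u_i+u'_{L+1-i}\le1$, exactly as in (8).

Define $\psi_\tau$ from the left encoders of these products, and set $u_{L+1}:=1$. By concavity, $\psi_\tau(p)/p$ is nonincreasing in $p$. Lemma 2(b) therefore gives

$$\frac{\psi_{(i-1)b}(u_i)}{u_i}\ge\frac{\psi_{ib}(u_{i+1})}{u_{i+1}}+\frac c{u_i}.$$

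Sum over $i$, and use $\psi_0(p)\le Nwp$ and $\psi_{Lb}(1)\ge H(\phi\mid Z_s)$. We obtain

$$Nw\ge c\sum_{i=1}^L\frac1{u_i}+H(\phi\mid Z_s).$$

Add the corresponding inequality for $\phi'$. Since $1/u+1/u'\ge4$ whenever $u+u'\le1$,

$$H(\phi\mid Z_s)+H(\phi'\mid Z_s)\le2Nw-4cL\le o(s).$$

The matrices $\phi(A)$ and $\phi'(B)$ determine the first $N$ products. Lemma 4 thus applies to the other $M$ products, with $\varepsilon=o(s)=o(\Lambda)$. We may assume that $Mw\le\Lambda$, so that $\eta=o(\Lambda)$. Taking the block length $\lceil\sqrt{\eta\Lambda}\rceil$ in Lemma 4 completes the proof. ∎

### 5.9. Proof of Theorem 4

**(a)** The scale $\beta_t$ exists because $\delta_t\ge b_0$, and its maximality gives $\delta_t<2\beta_t$. The first stage is full. After stage $t$, let $\rho$ be the precision of the latest full stage.

Let $b$ be the largest scale not exceeding $s_t$. The stage whose interval contains $b$ ends before $2b$, so it is full. Hence $\rho>s_t/2$. If stage $t$ is not full, this also gives $4\beta_t<\rho$.

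*Accuracy.* By induction, after stage $t$,

$$C=[A]_\rho[B]_\rho+\sum_b\Pi\big(I_b,(\rho,e_b]\big),$$

and $I_b\subseteq(0,\rho]$ whenever $e_b>\rho$. The interval $(e_b,s_t]$ contains no multiple of $b$, so $s_t-e_b<b$. Also $e_{b_0}=s_t$. With $I_b^*:=I_b\cap(0,\rho]$,

$$AB-C=(A-[A]_\rho)(B-[B]_\rho)+\sum_b\Big(A_{I_b^*}(B-[B]_{e_b})+(A-[A]_{e_b})B_{I_b^*}\Big).$$

The first term is bounded by $k2^{-2\rho}E\le k2^{-s_t}E$. The summand for $b_0$ is bounded by $2k2^{-s_t}E$. Each other summand is bounded by $2k2^{-2b-e_b}E\le2k2^{-s_t-b}E$. The total is at most $4k2^{-s_t}E$. No bit beyond position $s_t$ has been read.

*Cost of a stage.* After scaling by a power of two, $A_IB_J$ is an integer matrix with entries below $k2^{|I|+|J|}$ in magnitude. It therefore takes at most $(|I|+|J|+b_0)/(w-1)$ products. The assumption $2s+b_0\le z_w$ supplies the moduli.

Measured in units of $1/(w-1)$ products, a full stage costs at most $2s_t+b_0\le17\beta_t$. Any other stage costs at most

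$$2\sum_{b\le\beta_t}(4b+b+b_0)+2(4\beta_t+\delta_t+b_0)\le38\beta_t.$$

*Total cost.* It remains to prove that $\sum_t\beta_t\le s(\mathcal H+4)$. Choose a multiple $y_t\in(s_{t-1},s_t]$ of $\beta_t$, and put $J_t:=(y_t-\beta_t,y_t]\subseteq(0,s]$. Intervals $J_t$ of equal length are disjoint. Fix a stage $u$, and consider the total length of their intersections with $(s_{u-1},s_u]$.

- There are at most $\log_2(s/\delta_u)+1$ scales in $[\delta_u,s]$. Each contributes at most $\delta_u$.
- For a scale $b<\delta_u$, the intervals with $t>u$ and $\beta_t=b$ lie to the right of $s_u-b$. They contribute at most $b$, and the sum over these scales is at most $2\delta_u$.
- The interval $J_u$ contributes at most $\delta_u$. Intervals with $t<u$ contribute nothing.

The total is at most $\delta_u(\log_2(s/\delta_u)+4)$. Summing over $u$ proves (a).

**(b)** Let $Q=s$, and let $W$ be $w$ times the total number of products. Let $S$ consist of the products of the stages $t_0<t\le t_1$. Apply Lemma 1 to the first $t_1$ stages with $x=0$ and $x'=\frac34\,2^{-s_{t_0}}$. By causality, the encoders of the first $t_0$ stages do not distinguish $x$ from $x'$. It follows that

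$$g_S\text{ fixes }s_{t_1}-s_{t_0}-5\text{ bits}.\tag{12}$$

Taking all stages and using Lemma 2(a), we obtain $W\ge s-6\ge s/4$.

For a power of two $b$ and $z\in\mathbb Z$, let $S(z,b)$ consist of the products of the stages with $z-b<s_t\le z$. Define

$$\Psi(b,\tau):=\frac1b\sum_{z\in\mathbb Z}H(g_{S(z,b)}\mid Z_\tau).$$

Each product belongs to exactly $b$ of these sets, so $\Psi(b,\tau)\le W$. Since $S(z,2b)=S(z,b)\cup S(z-b,b)$, subadditivity gives $\Psi(2b,\tau)\le\Psi(b,\tau)$.

For an integer $z\in(s_{t-1},s_t]$, write $\delta(z):=\delta_t$. Let $n_b$ count the integers $z\in[1,s]$ with $4\delta(z)\le b\le z$. For such a $z$ we have $b\ge32$, and the stages in $S(z,b)$ have total length at least $3b/4$. By (12), $g_{S(z,b)}$ fixes $b/2$ bits. By (4) and Lemma 2(a),

$$H(g_{S(z,b)}\mid Z_{b/4})-H(g_{S(z,b)}\mid Z_{b/2})\ge b/4-1\ge b/5.$$

For all other $z$, this difference is nonnegative. Therefore, for $32\le b\le s$,

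$$\Psi(b,b/4)\ge\Psi(2b,b/2)+n_b/5.$$

Summing over $b$ gives $5W\ge\sum_bn_b$. The interval $[4\delta(z),z]$ contains at least $\log_2(z/\delta(z))-3$ powers of two. Using $s!\ge(s/\mathrm e)^s$, we find

$$5W\ge\sum_{z=1}^s\Big(\log_2\frac z{\delta(z)}-3\Big)\ge s(\mathcal H-4.5).$$

Adding $34W\ge8.5s$ gives $39W\ge s(\mathcal H+4)$. ∎

## 6. Discussion

Consider INT8 products with the moduli $256,255,253,251,\dots$ listed in [2]. Let the inputs be normalized, with $k=2^{13}$ and $s=48$. The first run takes 14 products. The table gives the number of additional products needed to reduce the error bound to about $2k2^{-s-\delta}$. The counts come from the range conditions; no timings were taken.

| Method | Required $\log_2\mathcal P$ | $\delta=16$ | $24$ | $32$ | $40$ |
|---|---|---|---|---|---|
| Restart | $110+2\delta$ | 19 | 21 | 23 | 25 |
| $A'G$ and $FB'$ by two CRT runs | $14+2\delta$, twice | 12 | 16 | 20 | 24 |
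| Algorithm 1, using (10) and the left side of (11) | $15.01+3\delta$ | 8 | 11 | 15 | 18 |

For small increments, slicing the two corrections as in the Ozaki-I scheme [17] remains cheaper. It takes about $d(d+1)$ products for $\delta=8d$ and avoids the term $\log_2k$.

The bound in Theorem 2(b) is positive only when $\Lambda/w>625$. It identifies the leading constant, but does not certify that the counts in the table are minimal. All our lower bounds concern fixed entrywise encoders. They do not cover encoders that mix entries or adapt to the data.

Causality is essential in Theorem 4(b). A scheme that may read ahead can recompute to precision $2s_t$ whenever $s_t$ exceeds the precision in hand. These runs grow geometrically. If $s_1\ge b_0$ and enough moduli exist, they cost $O(s/w)$ products in total, for any schedule.

## 7. Conclusion

A finished Ozaki-II product can be refined at three bits of modulus per bit of accuracy until the precision has doubled, and at two bits per bit thereafter, apart from $\log_2k+3$ bits of overhead. Among schemes with fixed entrywise encoders, these rates are asymptotically optimal. For causal schemes under the assumptions of Theorem 4, repeated refinement multiplies the cost by a factor of order one plus the entropy of the schedule. The exact counts at INT8 sizes and the best constant in Theorem 4 remain open.
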